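# Learning conditional independences that no dataset measures from multiple datasets with overlapping variables and different parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The IOD algorithm of Tillman and Spirtes [2011] lets every dataset have its own parameters, but it tests $X \perp\!\!\!\perp Y \mid \mathbf Z$ only if some dataset measures all of $X$, $Y$ and $\mathbf Z$. We ask whether this restriction is necessary. We consider Gaussian datasets whose covariance matrices come from an unknown population with eigenvalues in $[1,\kappa]$. For every pattern of overlap, the worst-case ambiguity in a mean log conditional variance is exactly $2\log\coth(n\theta/2)$. Here $n$ is the size of the smallest relevant set that no dataset measures, and $\theta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. If dependences may be arbitrarily weak, the restriction is necessary. If they have strength at least $\lambda$, then $\theta^{-1}\log(1/\lambda)+O_\kappa(1)$ variables per dataset are necessary and sufficient to learn the full partial ancestral graph, however large its separating sets are. For populations with at most $r$ parameterizations, the exact threshold is $2\lfloor\log_2 r\rfloor+2$. We also bound the required number of datasets from both sides.

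## 1 INTRODUCTION

Studies of one system often differ both in the variables they record and in the strengths of the relations among them. In an fMRI study, for example, each subject has their own usable brain regions and their own connection strengths.

Tillman and Spirtes [2011] designed the Integration of Overlapping Datasets (IOD) algorithm for such data, and their simulations give each dataset a different Gaussian parameterization. IOD tests a conditional independence by combining $p$-values from the datasets that contain all of its variables. If there are none, the test is undefined, and IOD keeps every graph consistent with the remaining tests. Later methods add interventions [Triantafillou and Tsamardinos, 2015], background knowledge [Bang and Didelez, 2025] and more powerful pooled tests [Hahn *et al.*, 2026]. They too rely on tests among jointly measured variables.

If all datasets share one Gaussian distribution, measuring every pair determines it. This underlies methods for missing data [Loh and Wainwright, 2012], and Vinci *et al.* [2019] treat unmeasured pairs. Marginal tables of a distribution can likewise reveal more than the independences they contain [arXiv:2612.47709].

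Averaging fails when parameters differ. Let $X-Z-Y$ be a standardized Markov chain whose two edge correlations are both $c$ in half of the subjects and both $-c$ in the others. Every subject satisfies $X\perp\!\!\!\perp Y\mid Z$, but the mean covariance matrix has partial correlation $c^2$. Existing meta-analytic approaches place the graph on a pooled matrix [Epskamp *et al.*, 2022] or rely on some completely measured studies [Fibrinogen Studies Collaboration, 2009].

We therefore ask: *when each dataset has its own parameters, how many variables must be measured together to test a conditional independence?* To our knowledge this question has not been studied. We assume that parameters are sampled from a population, independently of which variables are measured, and we put no parametric model on that population. The answer depends on the condition number and on the strength of the dependence, and stays bounded as the conditioning set grows.

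Several ingredients are known. Polynomial approximation has been used to localize matrix inverses [Demko *et al.*, 1984] and to compute log-determinants [Han *et al.*, 2016]. Our polynomial comes from Markov's classical $L^1$ approximation [DeVore and Lorentz, 1993]. Kong and Valiant [2017] estimate spectral moments by unbiased products around cycles. Cycles give lower bounds for spectrum estimation [Jin *et al.*, 2023], signed cycles do so for determinantal processes [Urschel *et al.*, 2017], and hiding a parity from small marginals is standard [Bogdanov *et al.*, 2016]. Our main observation is that eigenvalue interlacing turns the $L^1$ approximation into a dimension-free bound which randomly signed cycles attain exactly.

Section 2 gives the model; section 3 determines what overlapping datasets reveal about conditional variances; section 4 derives the test and its limits; section 5 treats sample size and structure learning; section 6 gives examples; and section 7 concludes. All proofs are in the appendix.

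## 2 BACKGROUND

Let $\mathcal V$ be a set of $p$ variables and fix a known $\kappa>1$. We write $\Sigma_{\mathbf B}$ for the principal submatrix of $\Sigma$ on $\mathbf B\subseteq\mathcal V$.

**Definition 2.1 (population).** A *population* is a probability distribution $\mu$ on the covariance matrices over $\mathcal V$ whose eigenvalues lie in $[1,\kappa]$.

The lower bound 1 only fixes a common unit. We observe independent datasets $D_1,\dots,D_m$ over variable sets $\mathcal V_1,\dots,\mathcal V_m$. For each $i$, a matrix $\Sigma$ is drawn from $\mu$, independently of the variable sets. Then $D_i$ consists of $N$ i.i.d. Gaussian vectors with covariance $\Sigma_{\mathcal V_i}$ and an arbitrary mean.

**Definition 2.2 (design).** A *design* is a family of variable sets that covers $\mathcal V$. A set is *measured* if some member of the design contains it. Two populations are *indistinguishable* if they give $\Sigma_{\mathbf B}$ the same law for every measured $\mathbf B$.

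With zero means, indistinguishable populations produce identically distributed data for all $m$ and $N$. In asymptotic statements, $N$ is fixed and the number of datasets over each member of the design tends to infinity.

Let $\rho_{XY\cdot\mathbf Z}$ denote partial correlation, and define

$$H_\Sigma(X|\mathbf Z)=\log\operatorname{Var}_\Sigma(X|\mathbf Z)=\log\det\Sigma_{\{X\}\cup\mathbf Z}-\log\det\Sigma_{\mathbf Z},$$

$$J_\Sigma(X,Y|\mathbf Z)=H_\Sigma(X|\mathbf Z)-H_\Sigma(X|\mathbf Z\cup\{Y\})=-\log(1-\rho_{XY\cdot\mathbf Z}^2).$$

Thus $J_\Sigma$ is twice the conditional mutual information, and $J_\Sigma\ge\rho_{XY\cdot\mathbf Z}^2$. We write $H_\mu$ and $J_\mu$ for the means under $\mu$. We have $J_\mu=0$ exactly when the independence holds for almost every $\Sigma$. This is the population form of the null hypothesis tested by IOD.

Maximal ancestral graphs (MAGs) represent acyclic models with latent and selection variables [Richardson and Spirtes, 2002]. A partial ancestral graph (PAG) represents a Markov equivalence class of MAGs. We use one fact about them: given correct answers to its m-separation queries about a MAG, the FCI algorithm with complete orientation rules returns the PAG of that MAG [Spirtes *et al.*, 1999; Zhang, 2008].

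**Definition 2.3 ($\lambda$-faithfulness).** A population $\mu$ is *$\lambda$-faithful* to a MAG $\mathcal G$ if $J_\mu(X,Y|\mathbf Z)=0$ whenever $\mathbf Z$ m-separates $X$ and $Y$ in $\mathcal G$, and $J_\mu(X,Y|\mathbf Z)\ge\lambda$ otherwise.

Throughout, we use the constants

$$\gamma=\frac{\kappa+1}{\kappa-1}=\cosh\theta,\qquad \theta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \eta_n=\log\coth\frac{n\theta}{2}=2\operatorname{artanh}e^{-n\theta}.$$

For large $\kappa$, $\theta\approx2/\sqrt\kappa$.

## 3 MARGINAL COVARIANCE PROPERTIES

We first approximate $H_\Sigma$ by a sum of terms that each involve few variables. Let $U_s$ be the Chebyshev polynomial defined by $U_s(\cos\phi)=\sin((s+1)\phi)/\sin\phi$. For $s\ge1$ put

$$R(x)=\frac{U_s\big(\gamma-2x/(\kappa-1)\big)}{U_s(\gamma)}.$$

Since $R(0)=1$, there is a unique polynomial $F(x)=\sum_{j=0}^s f_jx^j$ with

$$xF'(x)=1-R(x),\qquad F(1)+F(\kappa)=\log\kappa .$$

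A *closed walk* of length $j$ is any sequence $w=\langle w_1,\dots,w_j\rangle$ of variables, with repetitions allowed and $w_{j+1}=w_1$. Write $j(w)$ for its length and $w(\Sigma)=\prod_{t=1}^j\Sigma_{w_tw_{t+1}}$ for its weight. Define

$$L_\Sigma(X|\mathbf Z)=\operatorname{tr}F(\Sigma_{\{X\}\cup\mathbf Z})-\operatorname{tr}F(\Sigma_{\mathbf Z})=f_0+\sum_w f_{j(w)}\,w(\Sigma). \tag{1}$$

The sum runs over closed walks in $\{X\}\cup\mathbf Z$ that visit $X$ and have length at most $s$.

**Theorem 3.1 (locality).** For every $\Sigma$ with eigenvalues in $[1,\kappa]$ and every $X\notin\mathbf Z$,
$$|H_\Sigma(X|\mathbf Z)-L_\Sigma(X|\mathbf Z)|\le\eta_{s+1}.$$

Because (1) is a sum, its population mean can be assembled term by term from different datasets. The next theorem shows that no other use of the data does better in the worst case.

**Theorem 3.2 (exact ambiguity).** Fix any design in which $\{X\}\cup\mathbf Z$ is unmeasured. Let $n$ be the smallest size of an unmeasured subset of $\{X\}\cup\mathbf Z$ that contains $X$. Then
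$$\max\big\{H_\mu(X|\mathbf Z)-H_{\mu'}(X|\mathbf Z):\ \mu,\mu'\text{ indistinguishable}\big\}=2\eta_n .$$

The design and the conditioning set enter only through $n$.

## 4 UNMEASURED CONDITIONAL INDEPENDENCE

Let $\mathbf W=\{X,Y\}\cup\mathbf Z$, and call a subset of $\mathbf W$ *relevant* if it contains $X$ and $Y$. Let $\Omega_s$ be the set of closed walks in $\mathbf W$ that visit both $X$ and $Y$ and have length at most $s$. Two applications of theorem 3.1 give

$$\Big|J_\Sigma(X,Y|\mathbf Z)+\sum_{w\in\Omega_s}f_{j(w)}\,w(\Sigma)\Big|\le2\eta_{s+1}. \tag{2}$$

To estimate the weights, suppose $N\ge s+1$. Orthonormal contrasts turn the observations in a dataset $D$ into $N-1$ independent centered vectors with the same covariance. Form $s$ disjoint groups of $g=\lfloor(N-1)/s\rfloor$ vectors, with sample second-moment matrices $S_1,\dots,S_s$. If $D$ records the variables of $w$, then

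$$w(D)=\prod_{t=1}^{j(w)}(S_t)_{w_tw_{t+1}}$$

has conditional mean $w(\Sigma)$ given $\Sigma$. Algorithm 1 averages these estimates.

```
Input : datasets, X, Y, Z, s, λ
Output: true (independent) or false
J ← 0
foreach w ∈ Ω_s do
    a ← mean of w(D) over the datasets recording all variables of w
    J ← J − f_{j(w)} · a
end
if J < λ/2 then return true else return false
```
Algorithm 1: Test Unmeasured Independence

A test of $J_\mu=0$ against $J_\mu\ge\lambda$ is *uniformly consistent* if its largest error probability over these populations tends to zero.

**Theorem 4.1.** Let $n\ge2$.

(i) If every relevant set of fewer than $n$ variables is measured, $\lambda>4\eta_n$ and $N\ge n$, then algorithm 1 with $s=n-1$ is uniformly consistent.

(ii) If some relevant set of $n$ variables is unmeasured and $\lambda\le2\eta_{2\lceil n/2\rceil}$, then there are two indistinguishable populations such that $J_\Sigma(X,Y|\mathbf Z)=0$ throughout one and $J_\Sigma(X,Y|\mathbf Z)\ge\lambda$ throughout the other.

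Taking $n=|\mathbf W|$ in (ii) justifies the restriction in IOD when dependences can be arbitrarily weak. For a fixed $\lambda$, however, a bounded number of variables per dataset is enough.

**Corollary 4.1.** Let $0<\lambda\le2\eta_2$. Let $s^*(\lambda)$ be the least $s$ such that, for every $\mathcal V$ and every $X,Y,\mathbf Z$, the design of all sets of at most $s$ variables admits a uniformly consistent test for some $N$. Then
$$2\left\lfloor\frac{\log\coth(\lambda/4)}{2\theta}\right\rfloor\ \le\ s^*(\lambda)\ \le\ \left\lfloor\frac{\log\coth(\lambda/8)}{\theta}\right\rfloor .$$
The bounds differ by less than $2+\theta^{-1}\log2$.

We may instead limit the number of parameterizations. This needs no lower bound on the strength of dependences.

**Theorem 4.2.** Consider populations supported on at most $r$ matrices. Let $s=2\lfloor\log_2r\rfloor+2$, and suppose $p\ge s$. If every set of $s$ variables is measured, then indistinguishable populations are equal. Otherwise, some two indistinguishable populations disagree about a conditional independence.

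For $r=1$ this is the familiar fact that pairs suffice. Each doubling of $r$ costs exactly two more variables per dataset.

## 5 INTEGRATION OF NARROW DATASETS

To count datasets, we use a model of random recording failures. Under *random recording at rate $q$*, each dataset records each variable independently with probability $q$. On average, the test in IOD then waits $q^{-|\mathbf Z|-2}$ datasets before it is defined.

Let $|w|$ be the number of distinct variables in $w$. With the weighting of Horvitz and Thompson [1952], each dataset contributes

$$\hat J(D)=-\sum_{w\in\Omega_s\text{ recorded in }D}q^{-|w|}f_{j(w)}\,w(D). \tag{3}$$

We compare a median of group means of these values with $\lambda/2$.

**Theorem 5.1 (number of datasets).** Assume random recording at rate $q$, and let $0<\lambda\le1$ and $0<\delta<1$.

(i) Suppose $s\ge1$, $8\eta_{s+1}\le\lambda$ and $N\ge s+1$. Put $c=576(1+(p+1)/g)$. For an absolute constant $C$, the test errs with probability at most $\delta$ once
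$$m\ge C\lambda^{-2}(c/q)^s\log(2/\delta).$$

(ii) Suppose $n$ is even, $2\le n\le|\mathbf Z|+2$ and $\lambda\le2\eta_n$. For any $N$, a test whose error probabilities are at most $1/4$ needs $m\ge q^{-n}/2$.

For small $\lambda$ and large $|\mathbf Z|$, the best exponents $s$ and $n$ differ by less than $2+\theta^{-1}\log4$. If $N>s(p+1)$, then $c\le1152$. For fixed $q$ and $\kappa$, the number of datasets is then polynomial in $1/\lambda$ and does not depend on $|\mathbf Z|$.

Since every query can now be answered, we can run FCI once over all of $\mathcal V$ and obtain a single PAG.

**Theorem 5.2 (correctness).** Let $\mu$ be $\lambda$-faithful to a MAG $\mathcal G$.

(i) Suppose all sets of at most $s$ variables are measured, $4\eta_{s+1}<\lambda$ and $N\ge s+1$. Then FCI with algorithm 1 returns the PAG of $\mathcal G$ with probability tending to one, uniformly in $\mu$.

(ii) In the setting of theorem 5.1(i), FCI with the median test returns this PAG with probability at least $1-\delta$ once $m\ge C\lambda^{-2}(c/q)^s\log(2Q/\delta)$. Here $Q\le p^22^p$ is any bound on the number of distinct queries FCI makes when answered correctly.

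The lower bound $\lambda$ is needed only for those queries.

**Theorem 5.3 (optimality).** For every $\kappa$ and all sufficiently large even $n$, there are two populations over $n$ variables that are $\eta_n$-faithful to MAGs with different PAGs, and that are indistinguishable unless some dataset measures all $n$ variables.

Hence the number of variables per dataset needed to learn PAGs under $\lambda$-faithfulness is
$$\theta^{-1}\log(1/\lambda)+O_\kappa(1)\qquad\text{as }\lambda\to0.$$
The appendix also shows that the lower bound for uniform consistency persists when every individual parameterization must be faithful.

These results agree with the completeness theorem for IOD, which concerns only independences among jointly measured variables.

## 6 EXAMPLES

Let $\kappa=4$, so $\theta=\log3$. Give four variables variance $5/2$, with covariances $\pm3/4$ around the cycle $X,Z_1,Y,Z_2$ and zero elsewhere. An odd number of negative signs gives $\rho_{XY\cdot Z_1Z_2}=0$. An even number gives $|\rho_{XY\cdot Z_1Z_2}|=9/41$. If the signs are otherwise uniformly random, no collection of three-variable datasets can tell these cases apart.

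Next take $\lambda=0.005$, which corresponds to a partial correlation of about $0.07$. For $\kappa=4$, both bounds in corollary 4.1 equal 6. Six variables per dataset therefore suffice for conditioning sets of every size, and five do not. The threshold lies between 8 and 10 for $\kappa=9$, and between 32 and 36 for $\kappa=100$.

Finally, consider the complete graph on $p$ variables with one edge removed. IOD cannot exclude the complete graph unless some dataset measures all $p$ variables. The proof of theorem 5.3 gives a matrix $\Sigma^\circ$ for this graph with the following property. Every population that is Markov to the graph and puts mass at least $1/2$ on $\Sigma^\circ$ is $\lambda$-faithful with $\lambda$ of order $p^{-4}$. For these populations, theorem 5.2 needs only $O_\kappa(\log p)$ variables per dataset.

## 7 CONCLUSION

A conditional independence can be tested even when its variables are never measured together and no two datasets share parameters. We found the exact worst-case ambiguity of a mean log conditional variance under every design. From it we obtained the number of variables per dataset needed to learn a PAG, up to an additive term that depends only on $\kappa$.

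These are results about what can be learned, and we have not evaluated the method on data. They require Gaussian observations, known eigenvalue bounds, and recording that is independent of the parameters. Algorithm 1 sums over $p^{O(s)}$ walks, and the constants in theorem 5.1 are large. For even $n$, the two parts of theorem 4.1 leave a factor of two in $\lambda$, which we have not closed. It is also open how far the thresholds fall when causal mechanisms vary independently of one another.

## APPENDIX

### Proofs

We begin with the total variation of the error in approximating the logarithm by $F$.

**Lemma A.1.** Let $n=s+1$ and $h(x)=\log x-F(x)$. Then $\int_1^\kappa|h'(x)|\,dx=2\eta_n$.

*Proof.* We have $h'(x)=1/x-F'(x)=R(x)/x$. Substitute $x=(\kappa-1)(\gamma-\cos\phi)/2$ with $0<\phi<\pi$. The sign of $h'$ is then
$$\operatorname{sign}(\sin n\phi)=\frac4\pi\sum_{k\text{ odd}}\frac{\sin kn\phi}{k},$$
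where the series converges in $L^2$. Since $F'$ has degree at most $s-1$, the function $F'(x)\sin\phi$ is a combination of $\sin\phi,\dots,\sin s\phi$. It is therefore orthogonal to this sign. Also
$$\frac{dx}{x}=\frac{\sin\phi\,d\phi}{\cosh\theta-\cos\phi}=2\sum_{j\ge1}e^{-j\theta}\sin j\phi\,d\phi .$$
Orthogonality of the sines gives $\int_1^\kappa|h'|=4\sum_{k\text{ odd}}e^{-kn\theta}/k=2\eta_n$. □

**Proof of theorem 3.1.** Let $a_0\le\dots\le a_k$ be the eigenvalues of $\Sigma_{\{X\}\cup\mathbf Z}$, and $b_1\le\dots\le b_k$ those of $\Sigma_{\mathbf Z}$. By Cauchy interlacing,
$$1\le a_0\le b_1\le a_1\le\dots\le b_k\le a_k\le\kappa .$$
Put $E=[1,a_0]\cup\bigcup_i[b_i,a_i]$. Then
$$H_\Sigma-L_\Sigma=\sum_ih(a_i)-\sum_ih(b_i)=h(1)+\int_Eh'.$$
The normalization of $F$ gives $h(1)+h(\kappa)=0$, so $h(1)=-\frac12\int_1^\kappa h'$. Hence
$$H_\Sigma-L_\Sigma=\int_1^\kappa\big(\mathbf 1_E-\tfrac12\big)h' .$$
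By lemma A.1, this has absolute value at most $\eta_{s+1}$. □

All of our lower bounds use the following construction.

**Lemma A.2.** Let $\mathbf B\subseteq\mathcal V$ have $n\ge2$ elements, including $X$ and $Y$. There are populations $\mu^+$ and $\mu^-$, each supported on at most $2^{\lceil n/2\rceil-1}$ matrices, that give $\Sigma_{\mathbf A}$ the same law whenever $\mathbf B\not\subseteq\mathbf A$. They can be chosen to have either of the following properties.

(a) For all $\mathbf W\supseteq\mathbf B$, we have $H_{\mu^-}(X|\mathbf W\setminus\{X\})-H_{\mu^+}(X|\mathbf W\setminus\{X\})=2\eta_n$.

(b) For all $\mathbf W\supseteq\mathbf B$, the value $J_\Sigma(X,Y|\mathbf W\setminus\{X,Y\})$ is zero throughout $\mu^-$ and at least $2\eta_{2\lceil n/2\rceil}$ throughout $\mu^+$.

*Proof.* Arrange $\mathbf B$ in a cycle, with two parallel edges if $n=2$. Give each edge $e$ a weight $c_e>0$ and a sign $\sigma_e$. Define a symmetric matrix $M$ by
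$$x^\top Mx=\sum_{e=uv}c_e\,(\gamma x_u^2+\gamma x_v^2-2\sigma_ex_ux_v).$$
Let $\Delta$ be the diagonal matrix of weighted degrees. Then $(\gamma-1)\Delta\preceq M\preceq(\gamma+1)\Delta$, so
$$\Sigma_{\mathbf B}=\tfrac{\kappa-1}{2}\,\Delta^{-1/2}M\Delta^{-1/2}$$
has eigenvalues in $[1,\kappa]$. Make all other variables independent with unit variance. Conditioning on them has no effect, so we may take $\mathbf W=\mathbf B$.

Choose $\lceil n/2\rceil$ edges that cover every vertex of the cycle, and give all other edges sign $+1$. Under $\mu^\pm$, the signs of the chosen edges are uniform subject to having product $\pm1$. If $\mathbf A$ omits a vertex of $\mathbf B$, then $\Sigma_{\mathbf A}$ does not involve the sign of a chosen edge at that vertex. The remaining chosen signs are independent and uniform under both populations. Thus the laws of $\Sigma_{\mathbf A}$ agree.

A conditional covariance is a Schur complement, so its quadratic form is obtained by minimizing over the conditioning coordinates. The diagonal scaling does not depend on the signs. It changes neither the difference in (a) nor the partial correlations, so we work with $M$.

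Consider a path of $\ell$ unit-weight edges with sign product $\sigma$ and end values $x,y$. Changing signs of coordinates makes all its edges positive and its end values $x,\sigma y$. The minimizing interior values solve $x_{j-1}+x_{j+1}=2\gamma x_j$, so
$$x_j=\frac{x\sinh((\ell-j)\theta)+\sigma y\sinh(j\theta)}{\sinh\ell\theta}.$$
The minimum is $x_0(\gamma x_0-x_1)+x_\ell(\gamma x_\ell-x_{\ell-1})$, which equals
$$\frac{\sinh\theta}{\sinh\ell\theta}\big((x^2+y^2)\cosh\ell\theta-2\sigma xy\big). \tag{4}$$

For (a), use unit weights and view the cycle as a path of length $n$ from $X$ to itself. By (4) with $y=x$, the conditional variance is proportional to $\cosh n\theta-\sigma$. The ratio of its values for $\sigma=-1$ and $\sigma=1$ is $\coth^2(n\theta/2)=e^{2\eta_n}$.

For (b), let $X$ and $Y$ divide the cycle into paths of lengths $\ell_1=\lfloor n/2\rfloor$ and $\ell_2=\lceil n/2\rceil$, with sign products $\sigma_1$ and $\sigma_2$. Give each edge of path $i$ weight $\sinh\ell_i\theta$. By (4), the minimized form is
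$$\sinh\theta\,\big[(x^2+y^2)(\cosh\ell_1\theta+\cosh\ell_2\theta)-2(\sigma_1+\sigma_2)xy\big].$$
Under $\mu^-$ the cross term vanishes. Under $\mu^+$,
$$|\rho|=\frac{2}{\cosh\ell_1\theta+\cosh\ell_2\theta}\ge\frac1{\cosh\ell_2\theta},$$
so $J_\Sigma\ge2\log\coth\ell_2\theta=2\eta_{2\ell_2}$. □

We can now prove the remaining results of sections 3 and 4.

**Proof of theorem 3.2.** Single variables are measured, so $n\ge2$. Take $s=n-1$. Every walk in (1) visits $X$ and has fewer than $n$ distinct variables, so its variable set is measured. Indistinguishable populations therefore have the same mean of $L_\Sigma$. Theorem 3.1 gives the upper bound $2\eta_n$. Lemma A.2(a), applied to a smallest unmeasured set containing $X$, attains it. □

**Proof of theorem 4.1.** For (i), the variable set of every $w\in\Omega_s$ is measured. Given $\Sigma$, the factors of $w(D)$ are independent and have second moments at most $3\kappa^2$. Thus $w(D)$ has variance at most $(3\kappa^2)^s$ under every population. By Chebyshev's inequality, the statistic of algorithm 1 converges in probability to its mean, uniformly in $\mu$. By (2), this mean is at most $2\eta_n$ if $J_\mu=0$, and at least $\lambda-2\eta_n$ if $J_\mu\ge\lambda$. The threshold $\lambda/2$ lies strictly between these numbers.

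Part (ii) is lemma A.2(b), applied to the unmeasured set. □

**Proof of corollary 4.1.** The decreasing map $x\mapsto\log\coth(x/2)$ is its own inverse. Hence $4\eta_{s+1}<\lambda$ exactly when $(s+1)\theta>\log\coth(\lambda/8)$, and theorem 4.1(i) gives the upper bound.

Likewise, $\lambda\le2\eta_n$ exactly when $n\theta\le\log\coth(\lambda/4)$. For even such $n$, theorem 4.1(ii) shows that $n-1$ variables do not suffice. This gives the lower bound. The last claim follows from $\coth(x/2)\le2\coth x$. □

**Proof of theorem 4.2.** We use the standard induction for null designs [Frankl and Pach, 1983]. Let $\nu$ be a nonzero, finitely supported signed measure on $\mathbb R^d$ whose marginals on at most $t$ coordinates all vanish. We claim that $\nu$ has at least $2^t$ positive atoms.

For $t=0$, its total mass is zero, so it has a positive atom. For $t\ge1$, it has at least two atoms, so some coordinate takes two values on its support. Restrict $\nu$ to each of these two values. Both restrictions are nonzero and have vanishing marginals on at most $t-1$ coordinates. By induction each has at least $2^{t-1}$ positive atoms, which proves the claim.

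Now let $t=\lfloor\log_2r\rfloor+1$, so $s=2t$, and use matrix entries as coordinates. Any $t$ entries involve at most $s$ variables. If all $s$-sets are measured and $\mu,\mu'$ are indistinguishable, then $\mu-\mu'$ has vanishing marginals on $t$ coordinates. It has at most $r<2^t$ positive atoms, so it is zero.

If some $s$-set is unmeasured, apply lemma A.2(b) to it. The resulting populations have at most $2^{t-1}\le r$ members each. □

Theorem 5.1 requires a variance bound that does not count the walks.

**Lemma A.3.** Under random recording, $\mathbb E\,\hat J(D)^2\le(c/q)^s$.

*Proof.* Generate the observations on all of $\mathcal V$ first, and choose the recorded variables afterwards. Let $\|\cdot\|_2$ be the $L^2$ norm over $\Sigma$ and these complete observations. For $\xi\in\mathbb R^{\mathbf W}$, put
$$\Phi(\xi)=-\sum_{w\in\Omega_s}f_{j(w)}\,w(D)\prod_{v\in w}\xi_v,$$
where each distinct variable occurs once in the product. This polynomial is multilinear of degree at most $s$. It equals $\hat J(D)$ when $\xi_v=\mathbf 1\{v\text{ recorded}\}/q$.

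*Step 1: bounding $\Phi$ on the unit cube.* Put $b^2=1+(p+1)/g$. Fix $\mathbf B\subseteq\mathbf W$ containing $X$, and restrict all matrices to $\mathbf B$. Gaussian fourth moments give
$$\mathbb E[S_t^2\mid\Sigma]=(1+1/g)\Sigma_{\mathbf B}^2+\frac{\operatorname{tr}\Sigma_{\mathbf B}}{g}\Sigma_{\mathbf B}\preceq(b\kappa)^2I .$$

Let $\Pi$ be the projection that zeroes coordinate $X$. Classify the closed walks of length $j$ in $\mathbf B$ that visit $X$ by the position of their first visit. The sum of $w(D)$ over these walks is then
$$\sum_{t=1}^j e_X^\top S_t\cdots S_j\,(\Pi S_1)\cdots(\Pi S_{t-1})\,e_X .$$
Given $\Sigma$, the sample matrices in each product are independent. Applying them from right to left shows that each summand has $L^2$ norm at most $(b\kappa)^j$.

If $\mathbf B$ contains $X$ and $Y$, then $\Phi(\mathbf 1_{\mathbf B})$ is the $f_j$-weighted total of these sums for $\mathbf B\setminus\{Y\}$ minus the same total for $\mathbf B$. For any other $\mathbf B$, $\Phi(\mathbf 1_{\mathbf B})=0$. Therefore
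$$\|\Phi(\mathbf 1_{\mathbf B})\|_2\le2\sum_{j=1}^sj|f_j|(b\kappa)^j=2\big(R(-b\kappa)-1\big).$$
The equality holds because $R(x)=1-\sum_jjf_jx^j$ has only positive roots, and hence alternating coefficients.

For $u\ge1$, pairing opposite roots gives $U_s(u)\le(2u)^s$. Also $U_s(\gamma)=\sum_{j=0}^se^{(s-2j)\theta}\ge\gamma^s$. Thus
$$R(-b\kappa)\le\Big(2+\frac{4b\kappa}{\kappa+1}\Big)^s\le(6b)^s .$$
By multilinearity and convexity of the norm, $\|\Phi(\xi)\|_2\le2(6b)^s$ on all of $[0,1]^{\mathbf W}$.

*Step 2: reweighting.* The random $\xi_v$ are independent of one another and of the observations, with mean 1 and second moment $1/q$. Since $\Phi$ is multilinear, $\mathbb E\,\Phi(\xi)^2$ depends on their laws only through these moments.

Put $a=\sqrt{4/q-3}\ge1$. The variable with values $(1\pm a)/2$ and mean 1 also has second moment $1/q$. We may therefore replace the $\xi_v$ by independent copies of it.

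For a fixed sign vector $\varepsilon$, the polynomial $u\mapsto\Phi((\mathbf 1+u\varepsilon)/2)$ has degree at most $s$ and norm at most $2(6b)^s$ on $[-1,1]$. By Chebyshev's extremal theorem, a real polynomial of degree at most $s$ that is bounded by 1 on $[-1,1]$ is bounded at $a$ by $T_s(a)\le2^{s-1}a^s$, where $T_s$ is the Chebyshev polynomial of the first kind. Taking inner products extends this to $L^2$-valued polynomials. Hence the norm at $u=a$ is at most $(12ab)^s$ for every $\varepsilon$, and
$$\mathbb E\,\hat J(D)^2\le(144a^2b^2)^s\le(576b^2/q)^s=(c/q)^s. \qquad\square$$

**Proof of theorem 5.1.** For (i), equations (2) and (3) show that $\mathbb E\hat J(D)$ is within $2\eta_{s+1}\le\lambda/4$ of $J_\mu$. By lemma A.3, the mean of $\lceil64\lambda^{-2}(c/q)^s\rceil$ values deviates from its expectation by $\lambda/4$ or more with probability at most $1/4$. By Hoeffding's inequality, the median of an odd number $k$ of such means does so with probability at most $e^{-k/8}$. Take the least odd $k\ge8\log(1/\delta)$.

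For (ii), apply lemma A.2(b) to a relevant set $\mathbf B$ of size $n$. Given the recording pattern, the two data laws agree unless some dataset contains $\mathbf B$. Their total variation distance is therefore at most $mq^n$. The error probabilities of any test sum to at least $1-mq^n$. □

**Proof of theorem 5.2.** Consider the queries FCI makes when every answer is correct. This list does not depend on the data. If the test answers all of them correctly, the actual run coincides with the correct run. A union bound, together with theorem 4.1(i) or theorem 5.1(i), proves the two claims. □

Finally, we make the cycle populations faithful by mixing both with the same matrix.

**Proof of theorem 5.3.** Let $\mathcal G_1$ be the complete undirected graph on $n\ge4$ variables, and let $\mathcal G_0$ omit the edge between $X$ and $Y$. Both are MAGs. The graph $\mathcal G_1$ has no separations. The only separation in $\mathcal G_0$ is that of $X$ and $Y$ by all other variables.

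Let $A$ be the adjacency matrix of $\mathcal G_0$, and put
$$K=\beta I-\alpha A,\qquad\beta=\frac{1+1/\kappa}{2},\qquad\alpha=\frac{1-1/\kappa}{2n},\qquad\Sigma^\circ=K^{-1}.$$
The eigenvalues of $K$ lie in $[1/\kappa,1]$, and $K_{XY}=0$.

The precision matrix of the margin on a set $\mathbf B$, with complement $\mathbf C$, is
$$K_{\mathbf{BB}}-K_{\mathbf{BC}}K_{\mathbf{CC}}^{-1}K_{\mathbf{CB}}.$$
The Neumann series gives $K_{\mathbf{CC}}^{-1}\ge I/\beta$ entrywise, and $K_{\mathbf{BC}}\le0$ entrywise. So the diagonal entries of this precision matrix are at most 1, and its entries at adjacent pairs are at most $-\alpha$. Its $XY$ entry is at most $-\alpha^2$ if $\mathbf C$ is nonempty. Thus $J_{\Sigma^\circ}\ge\alpha^4$ for every triple that is not separated in $\mathcal G_0$.

Take $\mu^\pm$ from lemma A.2(b) with $\mathbf B=\mathcal V$, and set
$$\mu_0=\tfrac12\mu^-+\tfrac12\delta_{\Sigma^\circ},\qquad\mu_1=\tfrac12\mu^++\tfrac12\delta_{\Sigma^\circ}.$$
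These populations have the same law on every proper subset of $\mathcal V$. For the separated triple, $J_{\mu_0}=0$ and $J_{\mu_1}\ge\eta_n$. For every other triple, both values are at least $\alpha^4/2$. This exceeds $\eta_n$ for large $n$, since $\eta_n$ decays exponentially. Hence $\mu_i$ is $\eta_n$-faithful to $\mathcal G_i$. □

**Individually faithful parameterizations.** Move the precision matrix of each member of $\mu^\pm$ a fraction $t$ of the way toward $K$. In $\mu_1$, also move $K$ the same fraction toward the precision matrix of a member of $\mu^+$. Convexity preserves the eigenvalue bounds, and the zero $XY$ precision entry in $\mu_0$ is preserved.

Each required dependence is the nonvanishing of a minor of the precision matrix. That minor is a polynomial in $t$ which is nonzero at one end of its segment. So, for all but finitely many $t$, every member is faithful to its graph. For small $t$, the populations remain $(\eta_n/2)$-faithful. For fixed $m$ and $N$, their data laws on proper subsets converge to each other in total variation as $t\to0$. No sample size therefore suffices uniformly, even under this stronger assumption.
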